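\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\bn}{{\bm\nu}}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title{Optimal Depth of ReLU CNNs in Korobov Spaces\\ of Every Order and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how deep a single-channel ReLU convolutional neural network (CNN) must be to approximate the unit ball of a Hilbertian Korobov space in $L_2$. Up to logarithmic factors, the answer is $H^{1/3}+n+D$, where $H$ is the metric entropy of the ball, $n$ is the number of binary digits required and $D$ is the number of active variables. The lower bound assumes only that the first and last active variables interact. Neither the constants nor the powers of the logarithm depend on the dimension, the weights or the order of smoothness, which may be infinite. This shows exactly how far CNNs suffer from the curse of dimensionality in these spaces. It also gives the optimal depth $(n\binom{d+k}{k})^{1/3}+n+d$ for polynomials of degree $k\ge2$ in $d$ variables, and the optimal uniform error $\exp(-L^{\min\{1,3/(d+1)\}+o(1)})$ at depth $L$ for analytic functions. The proof makes the CNN act as an array of processors that evaluate a polynomial modulo many small primes.
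\end{abstract}

\section{Introduction}
In fixed dimension, the approximation of functions of finite smoothness by deep ReLU networks is well understood \cite{Yarotsky,LSYZ,Siegel,Nagler}. For functions with bounded mixed derivatives, known as Korobov functions, the algebraic rate does not depend on the dimension \cite{MD,LZ2,YF}.

The theory of deep single-channel convolutional neural networks (CNNs) began with the universality theorem of Zhou \cite{Zhou}. Mao and Zhou \cite{MZ} treated Korobov functions of order two. Li and Zhang \cite{LZ}, whose paper is our starting point, showed that mixed smoothness of integer order $m$ gives the error $O(L^{-m})$ at depth $L$, up to logarithms. The exponent can be doubled for CNNs with downsampling \cite{YF}; see \cite{Lin} for a related result with pooling.

Li and Zhang interpret their theorem as evidence that high order approximation by CNNs largely escapes the curse of dimensionality. As they point out, however, their constant is exponential in $m$ and in the dimension $d$. Moreover, the logarithm is raised to a power of order $md$. An estimate of this type cannot tell us what depth is needed when $d$ or $m$ is large. They also approximate polynomials \cite[Theorem 3.5]{LZ}, with a depth proportional to the number of terms times the number of digits, and propose this as a route to analytic functions. We give one formula for the optimal depth that covers all of these regimes.

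Let $\Omega=[0,1]^d$ and $\sigma(t)=\max(t,0)$. For a filter $\bm w=(w_0,\ldots,w_s)$ and $\bm y\in\mathbb R^k$, the convolution $\bm w*\bm y\in\mathbb R^{k+s}$ has entries $\sum_j w_{i-j}y_j$. The architecture is that of \cite{LZ}.

\begin{definition}
Let $s\ge2$ and $L\ge1$. The class $\mathcal H^{s,d}_L$ consists of all functions $\bm c\cdot h_L(\bm x)$, where
\[
h_0(\bm x)=\bm x,\qquad h_\ell(\bm x)=\sigma\big(\bm w_\ell*h_{\ell-1}(\bm x)+\bm b_\ell\big),
\]
with arbitrary $\bm w_\ell\in\mathbb R^{s+1}$, $\bm b_\ell\in\mathbb R^{d+\ell s}$ and $\bm c\in\mathbb R^{d+Ls}$.
\end{definition}

Statements that are uniform in $d$ depend on the precise norm. As in tractability theory \cite{NW,DKPW}, we specify the norm by an orthogonal expansion. Let $(\psi_k)_{k\ge0}$ be either the orthonormal Legendre polynomials on $[0,1]$ or the trigonometric system
\[
\psi_0=1,\qquad \psi_{2k-1}(t)=\sqrt2\sin 2\pi kt,\qquad \psi_{2k}(t)=\sqrt2\cos2\pi kt .
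\]
For $\bn\in\mathbb N^d$, where $\mathbb N=\{0,1,\ldots\}$, put $\psi_\bn(\bm x)=\prod_j\psi_{\nu_j}(x_j)$.

\begin{definition}[Korobov ball]\label{def:K}
Let $\omega(\bn)=\sum_{j=1}^d\omega_j(\nu_j)$, where each $\omega_j:\mathbb N\to[0,\infty)$ is nondecreasing and unbounded with $\omega_j(0)=0$. Let $\Phi:[0,\infty)\to[0,\infty)$ be nonincreasing with limit $0$. We set
\[
a_\bn=\Phi(\omega(\bn)),\qquad
\mathcal K=\Big\{\sum_\bn a_\bn\xi_\bn\psi_\bn:\ \sum_\bn\xi_\bn^2\le1\Big\}.
\]
By $L(\eps)$ we denote the least $L$ such that every $f\in\mathcal K$ has an $f_L\in\mathcal H_L^{s,d}$ with $\|f-f_L\|_{L_2(\Omega)}\le\eps$.
\end{definition}

The choice $\Phi(t)=2^{-t}$ gives the Korobov spaces with product weights, of finite, Gevrey or analytic smoothness. Other choices give isotropic Sobolev balls and balls of polynomials.

Let $\Lambda_\eps=\{\bn:a_\bn>\eps\}$. Let $\Lambda_\eps^*$ consist of those $\bn\in\Lambda_\eps$ for which $\psi_\bn$ is not affine, and assume that it is nonempty. With $\bm e_j$ the $j$-th unit vector, define
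\[
H_\eps=\sum_{\bn\in\Lambda^*_\eps}\log_2\frac{2a_\bn}{\eps},\qquad
n_\eps=\max_{\bn\in\Lambda^*_\eps}\log_2\frac{2a_\bn}{\eps},\qquad
D_\eps=\max\{j:\bm e_j\in\Lambda_\eps\}.
\]
Thus $H_\eps$ is the classical volumetric expression for the metric entropy of an ellipsoid, $n_\eps$ counts digits, and $D_\eps$ is the index of the last active variable. Our main result, proved in Section~\ref{sec:proof}, says that these three numbers determine the depth.

\begin{theorem}\label{thm:main}
Let $0<\delta<1$ and $\Theta=H_\eps^{1/3}+n_\eps+D_\eps$. Then
\begin{equation}\label{eq:upper}
L\big((1+\delta)\eps\big)\le C_\delta\,\Theta\,(\log_2\Theta)^{C}.
\end{equation}
If $D_\eps=1$ or $\bm e_1+\bm e_{D_\eps}\in\Lambda_\eps$, then also
\begin{equation}\label{eq:lower}
L\big((1-\delta)\eps\big)\ge c_{s,\delta}\,\Theta\,(\log_2\Theta)^{-1/3}.
\end{equation}
The exponent $C$ is absolute, and $C_\delta,c_{s,\delta}>0$ do not depend on $d$, $\eps$ or $\mathcal K$.
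\end{theorem}

The hypothesis of \eqref{eq:lower} is automatic for product weights with $a_{\bm e_1}=1$. The first corollary describes the influence of the dimension for the standard periodic spaces of order $m$.

\begin{corollary}\label{cor:dim}
Fix $s\ge2$ and an integer $m\ge1$, and use the trigonometric system.
\begin{itemize}
\item[(a)] Let $\mathcal K$ consist of the periodic $f$ with $\sum_{|\bm\alpha|_\infty\le m}\|\partial^{\bm\alpha}f\|_{L_2(\Omega)}^2\le1$, and put $\vartheta=(\sum_{i=0}^m(2\pi)^{2i})^{-1/2}$. Fix an integer $k\ge2$ and $\eps\in(\vartheta^{k+1},\vartheta^k)$. Then $L(\eps)=d^{\max\{1,k/3\}+o(1)}$ as $d\to\infty$.
\item[(b)] Let $a_\bn=\prod_{j:\nu_j>0}j^{-\gamma}\lceil\nu_j/2\rceil^{-m}$. If $\gamma=0$, then $L(\eps)=3^{d/3+O(\log d)}$ as $d\to\infty$ for each fixed $\eps\in(0,1)$. If $\gamma>0$, then
\[
\sup_{d\ge1}L(\eps)=\eps^{-1/\min\{3m,\gamma\}+o(1)}\qquad(\eps\to0).
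\]
\end{itemize}
\end{corollary}

In (a) the exponent of $d$ is roughly $\log(1/\eps)/(3m\log2\pi)$. A higher order lowers it, but no fixed order gives a depth polynomial in both $d$ and $1/\eps$. In (b) the curse of dimensionality holds at every order when $\gamma=0$, while for $\gamma>0$ the best dimension-free convergence order is $\min\{3m,\gamma\}$.

The second corollary concerns infinite order. For $\rho>1$, let $\mathcal A_\rho$ be the set of real functions on $\Omega$ that extend holomorphically, with modulus at most one, to the product of $d$ Bernstein ellipses with foci $0,1$ and parameter $\rho$.

\begin{corollary}\label{cor:analytic}
Fix $s\ge2$, and let $n\ge2$ be an integer.
\begin{itemize}
\item[(a)] The least depth that gives $L_2$ error $2^{-n}$ for all polynomials of total degree at most $k$ and $L_2(\Omega)$ norm at most one is
\[
\Big(n\binom{d+k}{k}\Big)^{1/3}+n+d,
\]
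up to a constant and a fixed power of the logarithm of this number. This holds uniformly in $d\ge1$, $k\ge2$ and $n$.
\item[(b)] For fixed $d$ and $\rho$, the least depth that gives uniform error $2^{-n}$ on $\mathcal A_\rho$ is $n^{\max\{1,(d+1)/3\}}$, up to a constant and a fixed power of $\log_2 n$.
\end{itemize}
\end{corollary}

At fixed accuracy, an arbitrary cubic polynomial therefore needs essentially no more depth than the product $x_1x_d$. For $d\ge2$, part (b) gives the error $\exp(-L^{3/(d+1)+o(1)})$ with $O(L^2)$ parameters and width $O(L)$. For comparison, the bound of Opschoor, Schwab and Zech \cite{OSZ} for general ReLU networks of this size has the exponent $2/(d+1)$. So does, essentially, the bound of Lai, Sun and Wang \cite{LSW} for fully connected networks of this width and depth.

\begin{remark}
For fixed $m,d$ and $a_\bn=\prod_j(1+\nu_j)^{-m}$, the set $\Lambda_\eps$ is a hyperbolic cross, and Theorem~\ref{thm:main} reduces to the rate $L^{-3m}$ up to logarithms. In the Legendre case a multiple of this ball contains the unit ball of the space $K^m_2(\Omega)$ of \cite{LZ}, with the full mixed norm. This follows by tensorization from the identity $\int_0^1(t-t^2)^m|f^{(m)}|^2dt=\sum_{k\ge m}\frac{(k+m)!}{(k-m)!}\langle f,\psi_k\rangle^2$. Hence the rate of \cite{LZ}, whose optimality was left open there, is not optimal for $p=2$.
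\end{remark}

The construction draws on several known ideas: filter factorization \cite{Zhou,MZ}, bit extraction \cite{BMM,Yarotsky}, systolic arrays \cite{Kung}, Kronecker substitution \cite{GG}, the splitting of monomials in \cite{PS}, multimodular evaluation \cite{KU} and color coding \cite{AYZ}. The use of bit extraction for CNNs was suggested in \cite{LZ}. Its usual role is to retrieve the few coefficients that matter near the input point. In high dimension or at high order, far too many coefficients matter for this to work. We therefore compute with the coefficients while they are still packed.

Section~\ref{sec:pre} decomposes the index sets and shows that CNNs can run parallel programs. Section~\ref{sec:poly} treats polynomials, Section~\ref{sec:proof} proves the results above, and Section~\ref{sec:end} discusses their limits. Two elementary proofs are deferred to the appendix.

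\section{Preliminaries and notation}\label{sec:pre}
We use the following conventions.
\begin{itemize}
\item Logarithms are to base $2$. Constants $c,C$ and those in $O(\cdot)$ are absolute unless indicated.
\item A \emph{sublevel set} is a set $\Lambda=\{\bn:\omega(\bn)\le t\}$ with $t\ge0$ and $\omega$ as in Definition~\ref{def:K}. It is finite and downward closed, so
\begin{equation}\label{eq:box}
\prod_j(\nu_j+1)\le|\Lambda|\qquad(\bn\in\Lambda).
\end{equation}
\item For an array $\bm y=(y_{j,q})$, we write $\bm y^{[\bn]}$ for the product of those $y_{j,q}$ for which $2^q$ occurs in the binary expansion of $\nu_j$.
\end{itemize}

\subsection{Product Bases and Sparse Index Sets}
Define $g_q:[0,1]\to[0,1]$ as follows. In the Legendre case start from $g_0(t)=t$. In the trigonometric case start from $g_0(t)=(1+\sin2\pi t)/2$ and $g_1(t)=(1+\cos2\pi t)/2$. In both cases the remaining functions are given by
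\begin{equation}\label{eq:rec}
g_{q+1}=(2g_q-1)^2 .
\end{equation}
Put $\bm g(\bm x)=(g_q(x_j))_{j,q}$. In the next two lemmata, $\Lambda$ is a sublevel set with $M\ge2$ elements and $h=\lceil\log M\rceil$. By \eqref{eq:box}, for $\bn\in\Lambda$ the monomial $\bm y^{[\bn]}$ has at most $h$ factors, all with $q<h$. In particular, $\bn$ has at most $h$ nonzero entries.

\begin{lemma}\label{lem:basis}
If $f=\sum_{\bn\in\Lambda}c_\bn\psi_\bn$ with $|c_\bn|\le1$, then $f=\sum_{\bn\in\Lambda}\tilde c_\bn\,\bm g^{[\bn]}$ with $\sum_\bn|\tilde c_\bn|\le2^{Ch^2}$.
\end{lemma}

The proof is in the appendix. Next we cover $\Lambda$ by product sets. The usual dyadic blocks of a sparse grid may lose a factor two in every active coordinate. The following cover loses only a power of $\log M$, whatever the dimension.

\begin{lemma}\label{lem:cover}
For every $T\ge1$, the set $\Lambda$ is covered by $O(h^7)$ blocks
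\[
\{\bm u+k\bm e_j+\bm v:\ \bm u\in U,\ j\in S,\ 0\le k<2^l,\ \bm v\in V\},
\]
where $U,V\subset\Lambda$, $S$ is a set of coordinates, $0\le l\le h$, the three summands always have disjoint supports, and
\begin{equation}\label{eq:block}
|V|\le T,\qquad |U|\le\max\{1,M/T\},\qquad |U|\,|S|\,2^l\,|V|\le16M .
\end{equation}
\end{lemma}
\begin{proof}
Color the coordinates independently and uniformly with the colors $1,\ldots,h^2$. Call $\bn$ \emph{separated} if the coordinates in its support have distinct colors. A given $\bn\in\Lambda$ fails to be separated with probability at most $\binom h2h^{-2}<1/2$. Since $M2^{-h-1}<1$, there are $h+1$ colorings such that each $\bn\in\Lambda$ is separated by one of them. Fix a coloring. We cover the separated elements of $\Lambda$.

For a set $I$ of colors, let $\bn_I$ be the restriction of $\bn$ to the coordinates with colors in $I$. Let $\Lambda_I(\bn)$ be the set of separated $\bm\mu$ that are supported on these coordinates and satisfy $\omega(\bm\mu)\le\omega(\bn_I)$. For fixed $I$, these subsets of $\Lambda$ are nested as $\bn$ varies. If $I_1,I_2,\ldots$ are disjoint, the sums of one element from each $\Lambda_{I_i}(\bn)$ are distinct and belong to $\Lambda$. Hence
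\begin{equation}\label{eq:rank}
\prod_i|\Lambda_{I_i}(\bn)|\le M .
\end{equation}
Let $c$ be the least color with $|\Lambda_{>c}(\bn)|\le T$; the last color has this property. Either $c=1$ and $|\Lambda_{<c}(\bn)|=1$, or $|\Lambda_{\ge c}(\bn)|>T$ and $|\Lambda_{<c}(\bn)|<M/T$ by \eqref{eq:rank}.

Classify $\bn$ by $c$ and by the integer parts of the logarithms of $|\Lambda_{<c}(\bn)|$, $|\Lambda_{\{c\}}(\bn)|$ and $|\Lambda_{>c}(\bn)|$. There are $O(h^5)$ classes. For one class, let $U$, $A$ and $V$ be the largest sets of these three kinds. The class lies in $U+A+V$, the first two bounds in \eqref{eq:block} hold, and $|U||A||V|\le8M$ by \eqref{eq:rank}.

The set $A$ has the form $\{\bm0\}\cup\{k\bm e_j:1\le k\le k_j\}$, where $j$ runs over the coordinates of color $c$ and $k_j<2^h$. For $1\le l\le h$, let $S_l=\{j:2^{l-1}\le k_j<2^l\}$. Then $|S_l|2^l\le2|A|$, and the nonempty $S_l$ give the required blocks. If $A=\{\bm0\}$, take $S=\{1\}$ and $l=0$.
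\end{proof}

\subsection{Representing Parallel Programs by Deep CNNs}
\begin{definition}
A \emph{program} acts on $P$ \emph{lanes} in a row, each with $K$ real registers $\bm r=(r_0,\ldots,r_{K-1})$. Initially $r_0=x_j$ in lane $j$ for $1\le j\le D$, where $D\le\min\{d,P\}$, and all other registers are zero. All lanes simultaneously execute the same finite list of instructions of the forms
\[
r_i\leftarrow\bm a\cdot\bm r+\theta,\qquad r_i\leftarrow\sigma(r_i),\qquad r_i\leftarrow\text{the register $r_i$ of the lane to the left}.
\]
The last form is called a \emph{shift}, and gives $0$ in the first lane. The \emph{stored constant} $\theta$ may depend on the lane, but $\bm a$ may not. The output is an affine function of the final registers of all lanes.
\end{definition}

At every step each register is a continuous, hence bounded, function of $\bm x\in\Omega$. Adding lanes on the right does not affect the existing lanes. Our programs never overwrite $r_0$.

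\begin{lemma}\label{lem:cnn}
On $\Omega$, the output of a program with $N$ instructions agrees with an element of $\mathcal H_L^{s,d}$ for every $L\ge CK^2(P+N)$.
\end{lemma}
\begin{proof}
Number the positions in a layer from $0$, and identify filters with polynomials in $z$. If $\deg\bm w\le k$ and $k\ge1$, then $k$ layers realize $\bm y\mapsto\sigma(\bm w*\bm y+\bm b)$ on any bounded set, for any $\bm b$ \cite{Zhou,MZ}. Indeed, factor $\bm w$ into $k$ real polynomials of degree at most two. Large biases make $\sigma$ act as the identity in the first $k-1$ layers, and the last bias removes their effect. Very negative entries of $\bm b$ erase any prescribed positions.

Add an unused register, so that $K\ge2$, and put $\Pi=K^2$. We first erase $x_{D+1},\ldots,x_d$ and use $P\Pi$ identity layers to create room. Next we move $x_{j+1}$ from position $j$ to position $j\Pi$, in steps $i=\lceil\log D\rceil-1,\ldots,0$. Before step $i$, the inputs form runs of length at most $2^{i+1}$ that start at multiples of $2^{i+1}\Pi$. The filter $1+z^{2^i(\Pi-1)}$ places a copy of each run in the gap after it. We keep the first $2^i$ entries of the original and the remaining entries of the copy. These steps take at most $2D\Pi$ layers.

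From now on, register $j$ of lane $\lambda+1$ is kept at position $o+\lambda\Pi+j$ for a common offset $o$. A large constant is added to make it positive, and all other positions are erased. Let $\bm r^\lambda$ denote the registers of this lane. An instruction is a map $\bm r^\lambda\mapsto A\bm r^\lambda+B\bm r^{\lambda-1}+\bm\theta^\lambda$, possibly followed by $\sigma$ in one entry. Apply the filter
\[
\sum_{0\le i,j<K}(A_{ij}+B_{ij}z^\Pi)\,z^{K+Ki-j}.
\]
The numbers $Ki-j$ are distinct modulo $\Pi$. So position $o+K+\lambda\Pi+Ki$ receives $(A\bm r^\lambda+B\bm r^{\lambda-1})_i$ plus a known constant. The bias replaces this constant by $\theta^\lambda_i$, adds a large constant to the entries on which $\sigma$ should not act, and erases all other positions. For the same reason, the filter $\sum_{i<K} z^{\Pi+i-Ki}$ and a suitable bias then restore the layout, with offset $o+K+\Pi$.

Thus $4\Pi$ layers suffice for an instruction, and they lengthen the vector by more than the offset grows. The vector $\bm c$ forms the output, with the unused register supplying the constant term. Identity layers give any larger depth.
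\end{proof}

The following standard routines are recalled in the appendix. We refer to (a) as \emph{gating}.

\begin{lemma}\label{lem:arith}
With $O(1)$ auxiliary registers, a program can compute:
\begin{itemize}
\item[(a)] the product of a bit and a register, in $O(1)$ instructions;
\item[(b)] for prescribed $\eta\in(0,1]$, the $k$ binary digits of $\lfloor y\rfloor$, from the top, in $O(1)$ instructions each, provided that $0\le y<2^k$ and $y-\lfloor y\rfloor\le1-\eta$;
\item[(c)] the product of an integer $0\le u<2^k$ and a register, in $O(k)$ instructions;
\item[(d)] $u\bmod v$ for integers $u,v$ with $0\le u<2^kv$, in $O(k)$ instructions.
\end{itemize}
\end{lemma}

If $y$ takes finitely many values, then (b) is exact for small $\eta$. For a power of two $Z$, a \emph{list} of integers $u_1,\ldots,u_N\in[0,Z)$ is held in one register as $\sum_tu_tZ^{N-t}$. By (b), its entries can be read in order with $O(\log Z)$ instructions each.

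\section{Approximating Polynomials by CNNs}\label{sec:poly}
In this section $\Lambda$ is a sublevel set with $M\ge2$ elements, all supported in the first $D$ coordinates, and $n\ge1$ is an integer. We put
\[
h=\lceil\log M\rceil,\qquad T=\lceil(Mn)^{1/3}\rceil+n+D,
\]
and write $\tO(X)$ for a quantity bounded by $CX(\log T)^C$. Thus $h=\tO(1)$. A nonnegative integer is \emph{short} if it has $\tO(1)$ binary digits. All arrays are indexed by $1\le j\le D$ and $0\le q<h$. The routines in the next three lemmata use $O(h)$ registers.

\begin{lemma}\label{lem:features}
Let $b\ge1$ be an integer, $\tau\in[0,1)$ and $\eta\in(0,1)$. In $O(bh)$ instructions, each lane $j\le D$ computes integers $0\le Y_{j,q}\le2^b$ with
\[
|2^{-b}Y_{j,q}-g_q(x_j)|\le4^{h+1}2^{-b},
\]
provided that the fractional part of $2^bx_j+\tau$ is at most $1-\eta$.
\end{lemma}
\begin{proof}
Compute $\tilde x=2^{-b}\lfloor2^bx_j+\tau\rfloor\in[0,1]$. In the Legendre case take $Y_{j,0}=2^b\tilde x$. In the trigonometric case, rotate $(1,0)$ by the angles $2\pi2^{-i}$, each rotation gated by the corresponding digit of $\tilde x$, as in \cite{Volder}. This gives $g_0(\tilde x)$ and $g_1(\tilde x)$ exactly. They take finitely many values, so we can compute $Y_{j,q}=\lfloor2^bg_q(\tilde x)\rfloor$ for $q=0,1$. The initial errors are at most $(\pi+1)2^{-b}$.

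Continue with $Y_{j,q+1}=\lfloor2^{-b}|2Y_{j,q}-2^b|^2\rfloor$, at a cost of $O(b)$ instructions per step. The map in \eqref{eq:rec} is $4$-Lipschitz on $[0,1]$, so a step turns an error $e$ into at most $4e+2^{-b}$.
\end{proof}

The array $\bm Y$ has about $Dhb$ digits, which may be far more than one lane has time to read. Each lane will receive it modulo a single small number.

\begin{lemma}\label{lem:transpose}
Let $P,b=\tO(T)$, and suppose that each lane $j\le D$ holds integers $0\le Y_{j,q}\le2^b$. Assign a short modulus $p_\lambda\ge2$ to each lane $D<\lambda\le P$, and let $Z>(b+1)\max_\lambda p_\lambda$ be a short power of two. Then $\tO(T)$ instructions leave in each lane $\lambda>D$ a list of $Dh$ integers $y^\lambda_{j,q}$ with
\[
y^\lambda_{j,q}\equiv Y_{j,q}\pmod{p_\lambda},\qquad 0\le y^\lambda_{j,q}\le(b+1)p_\lambda .
\]
\end{lemma}
\begin{proof}
Write $Y_{j,q}=\sum_{i=0}^b\beta_i2^i$ in binary. Put $\theta_{i,\lambda}=2^i\bmod p_\lambda$ for $D<\lambda\le P$, and $\theta_{i,\lambda}=0$ otherwise. Let $y^\lambda_{j,q}=\sum_i\beta_i\theta_{i,\lambda}$. For each $q$, lane $j$ forms
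\[
\sum_{i=0}^b\beta_i\Big(\sum_{t=1}^P\theta_{i,\,j+P+1-t}\,Z^{P-t}\Big)
\]
in $O(b)$ instructions, because the inner sums are stored constants. This is the list whose $t$-th entry is $y^{\,j+P+1-t}_{j,q}$.

Now perform rounds $t=1,\ldots,P$ with a new register. In round $t$, each lane $j\le D$ reads the next entry of each of its $h$ lists. It multiplies the entry from list $q$ by the stored power of $Z$ that marks the place $(j,q)$ in the final list, and adds the product to the new register. The contributions of the other lanes are gated to zero. Then the new register is shifted. Whatever lane $j$ adds in round $t$ is shifted $P+1-t$ times, and so ends in the lane for which it is intended.
\end{proof}

Although the lanes share their instructions, they can follow different calculations. A \emph{chain} is a sequence of operations on five integer variables, each of one of the forms
\[
X\leftarrow\theta,\qquad X\leftarrow X+X',\qquad X\leftarrow Z^eX,\qquad X\leftarrow y_{j,q}X,
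\]
where $\theta$ is an integer of any size and $e\in\{0,\ldots,T\}$.

\begin{lemma}\label{lem:chain}
Let $Z$ be a short power of two. Suppose that each lane $\lambda>D$ holds a list $(y_{j,q})$ and is assigned its own chain of length $\tO(T)$. Then all these chains can be executed in $\tO(T)$ instructions.
\end{lemma}
\begin{proof}
Pad the chains to a common length $N$. In each lane let $\theta_{j,q}=\sum_t Z^{N-t}$, summed over the steps $t$ at which its chain multiplies by $y_{j,q}$. These are stored constants. Reading its list once, the lane forms $\sum_{j,q}y_{j,q}\theta_{j,q}$ in $O(Dh\log Z)$ instructions. The $t$-th entry of this new list is the multiplier needed at step $t$, if there is one.

At step $t$, every lane reads this entry and computes the results of all $O(1)$ choices of operation type and variables. It retains the correct result by gating with stored bits. Multiplication by $Z^e$ consists of multiplications by the common constants $Z^{2^i}$, $0\le i\le\log T$, gated by the stored digits of $e$. A step therefore takes $O(\log Z+\log T)$ instructions.
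\end{proof}

The next lemma is the central step. It shows that a chain of length about $T$ can evaluate about $T^2$ terms of a polynomial.

\begin{lemma}\label{lem:kronecker}
Let $F(\bm y)=\sum_{\bn\in\Lambda}F_\bn\bm y^{[\bn]}$, where the coefficients and the variables are integers in $[0,\bar y]$ and $\bar y\ge1$ is short. There are $\tO(1+M/T^2)$ polynomials $\Gamma(z)$, depending on $\bm y$, with the following properties.
\begin{itemize}
\item[(a)] Each has degree less than $2T$ and nonnegative integer coefficients at most $4T^5(2\bar y)^{3h+1}$.
\item[(b)] Their coefficients of $z^T$ add up to $F(\bm y)$.
\item[(c)] For any integer $Z$, each $\Gamma(Z)$ is computed by a chain of length $O(hT)$ that does not depend on $\bm y$.
\end{itemize}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cover} in $\mathbb N^D$. Assign each coefficient $F_\bn$ to one representation $\bn=\bm u+k\bm e_j+\bm v$ in one block, and give all other representations the coefficient zero. It suffices to treat one block, with coefficients $F(\bm u,j,k,\bm v)$.

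Let $R\le2^l$ be the largest power of two with $R|V|\le T$, and let $\kappa=\lfloor T/(R|V|)\rfloor$. A \emph{segment} is a pair $(j,k)$ with $j\in S$ and $k\in[0,2^l)$ a multiple of $R$. There are $N=|S|2^l/R$ segments. Since $\kappa\ge T/(2R|V|)$, \eqref{eq:block} gives
\begin{equation}\label{eq:rows}
|U|N/\kappa\le32M/T .
\end{equation}
If $R=2^l$, then $N\le D\le T$. Otherwise $\kappa=1$, and $N\le32M/T$ by \eqref{eq:rows}.

Split the segments into $\lceil N/\kappa\rceil$ groups of size at most $\kappa$, and split $U$ into $\lceil|U|/T\rceil$ parts of size at most $T$. A \emph{job} consists of one part and one group. Its cost is the sum of their sizes, which is at most $2T$. As $\kappa\le T$, the total cost is
\[
|U|\lceil N/\kappa\rceil+N\lceil|U|/T\rceil\le|U|+N+2|U|N/\kappa=O(T+M/T).
\]
Hence the jobs can be packed greedily into $O(1+M/T^2)$ batches of cost at most $4T$.

Write $V=\{\bm v_0,\bm v_1,\ldots\}$, and consider a job with part $U'$ and segments $(j_0,k_0),(j_1,k_1),\ldots$. The map $\pi(k,i,t)=k+Ri+R\kappa t$ is injective on $0\le k<R$, $0\le i<\kappa$, $0\le t<|V|$, and takes values in $[0,T)$. Define
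\begin{align*}
A(z)&=\sum_{\bm u\in U'}\bm y^{[\bm u]}\sum_{k,i,t}F(\bm u,j_i,k_i+k,\bm v_t)\,z^{T-\pi(k,i,t)},\\
B(z)&=\sum_i\bm y^{[k_i\bm e_{j_i}]}z^{Ri}\prod_{0\le q<\log R}\big(1+y_{j_i,q}z^{2^q}\big),\qquad
E(z)=\sum_t\bm y^{[\bm v_t]}z^{R\kappa t}.
\end{align*}
For $k<R$ the binary expansions of $k$ and $k_i$ are disjoint, so
\[
B(z)E(z)=\sum_{k,i,t}\bm y^{[(k_i+k)\bm e_{j_i}+\bm v_t]}\,z^{\pi(k,i,t)} .
\]
By the injectivity of $\pi$, the coefficient of $z^T$ in $ABE$ is the sum of the terms of $F(\bm y)$ that belong to the job. The factor $E$ is common to all jobs. For each batch we set
\[
\Gamma=E\sum_{\text{jobs in the batch}}AB .
\]
This gives (b). Part (a) follows from $A(1)\le T^2\bar y^{h+1}$, $B(1)\le T(2\bar y)^h$ and $E(1)\le T\bar y^h$.

For (c), the inner sums in $A(Z)$ are constants, so $A(Z)$ takes $O(h)$ operations for each $\bm u$. To add $A(Z)B(Z)$ to a running total, take a copy of $A(Z)$ for each segment and multiply it by the displayed factors one at a time. This takes $O(h)$ operations per segment. Finally, multiplying the total by $E(Z)$ term by term takes $O(h|V|)$ operations. We need one variable each for $A(Z)$, the total and the result, and two for intermediate values.
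\end{proof}

\begin{theorem}\label{thm:poly}
Let $f=\sum_{\bn\in\Lambda}c_\bn\psi_\bn$ with $|c_\bn|\le1$. There is a program with $\tO(T)$ lanes, $\tO(T)$ instructions and $\tO(1)$ registers whose output is within $2^{-n}$ of $f$ in $L_2(\Omega)$. Hence this error is attained by a CNN of depth
\[
L=\tO\big((Mn)^{1/3}+n+D\big).
\]
Depth $\tO(D^3T)$ suffices for the error $2^{-n}$ in $L_\infty(\Omega)$.
\end{theorem}
\begin{proof}
Take $\tilde c_\bn$ from Lemma~\ref{lem:basis}, and let $h_\bn\le h$ be the degree of $\bm y^{[\bn]}$. Put $b=n+C_0h^2$ for a large absolute integer $C_0$, and define the integer polynomial
\[
F(\bm y)=2^{b(h+2)}+\sum_{\bn\in\Lambda}\lfloor2^b\tilde c_\bn\rfloor\,2^{b(h-h_\bn)}\bm y^{[\bn]} .
\]
Call $\bm x$ \emph{good} if the condition in Lemma~\ref{lem:features} holds for all $j\le D$. For good $\bm x$ and the array $\bm Y$ of that lemma,
\begin{equation}\label{eq:round}
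\big|2^{-b(h+1)}F(\bm Y)-2^b-f(\bm x)\big|\le\Big(M+h4^{h+1}\sum_\bn|\tilde c_\bn|\Big)2^{-b}\le2^{-n-1}.
\end{equation}
Also $0\le F(\bm Y)<2^J$, where $J=b(h+2)+1=\tO(n)$. Let $Q\ge2^J$ be the product of the first $J$ primes. These primes are $O(J^2)$, hence short.

For each of these primes $p$, reduce the coefficients of $F$ modulo $p$ and apply Lemma~\ref{lem:kronecker} with $\bar y=(b+1)p$. Give each resulting polynomial $\Gamma$ its own lane $\lambda>D$, with $p_\lambda=p$. The number of lanes is
\[
P=D+\tO(n+nM/T^2)=\tO(T).
\]
Choose a short power of two $Z$ larger than all the bounds in Lemma~\ref{lem:kronecker}(a). By Lemmata \ref{lem:features}--\ref{lem:chain}, after $\tO(T)$ instructions each lane $\lambda>D$ holds its number $\Gamma(Z)$. This is the list of coefficients of $\Gamma$, so $O(T\log Z)$ further instructions extract the coefficient $\gamma_\lambda$ of $z^T$. By Lemma~\ref{lem:kronecker}(b),
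\[
\sum_{\lambda:\,p_\lambda=p}\gamma_\lambda\equiv F(\bm Y)\pmod p .
\]
Let $0\le Q_p<Q$ be congruent to $1$ modulo $p$ and to $0$ modulo $Q/p$. Each lane $\lambda>D$ multiplies the stored constant $Q_{p_\lambda}$ by the short integer $\gamma_\lambda$. The other lanes use the value zero. In each of $P$ rounds, a new register is shifted and every lane adds its value to it. The last lane then holds $\sum_\lambda\gamma_\lambda Q_{p_\lambda}$. This number is congruent to $F(\bm Y)$ modulo $Q$ and is less than $PZQ$. Lemma~\ref{lem:arith}(d) recovers $F(\bm Y)$ in $\tO(1)$ instructions. By \eqref{eq:round}, we obtain $f(\bm x)$ with error at most $2^{-n-1}$ at every good point.

For the $L_2$ bound, take $\tau=0$ and clip the result to $[-\|f\|_\infty,\|f\|_\infty]$. The points that are not good have measure at most $D\eta$. We may take $\eta$ as small as we wish without changing the size of the program.

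For the $L_\infty$ bound we use a median, as in \cite{LSYZ,Siegel}. Let $\eta=1/(2D+1)$, and run the program for $\tau=0,\eta,\ldots,2D\eta$ in turn. Each coordinate spoils at most one run. So at least $D+1$ of the results are accurate, and hence so is their median. Sorting the results takes $O(D^2)$ instructions, since $\max(u,v)=u+\sigma(v-u)$. The numbers of registers and instructions grow by a factor $O(D)$. Lemma~\ref{lem:cnn} gives both depth bounds.
\end{proof}

\section{Analysis of the Optimal Depth of CNNs}\label{sec:proof}
We abbreviate $H=H_\eps$, $n=n_\eps$, $D=D_\eps$ and $\ell_\bn=\log(2a_\bn/\eps)$. Note that $\ell_\bn>1$ on $\Lambda_\eps$, that all elements of $\Lambda_\eps$ are supported in the first $D$ coordinates, and that $|\Lambda_\eps\setminus\Lambda_\eps^*|\le D+1$. Norms without a subscript are $L_2$ norms.

\begin{proof}[Proof of Theorem \ref{thm:main}, upper bound]
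Let $f\in\mathcal K$. Its terms outside $\Lambda_\eps$ have total norm at most $\eps$. Its affine terms in $\Lambda_\eps$ can be included exactly in the output of a program. Split the remaining terms into sums $f_k$, for $k=1,2,4,\ldots$ with $k\le n$, according to $k\le\ell_\bn<2k$.

If $f_k\ne0$, its indices lie in the sublevel set $\{\bn\in\Lambda_\eps:\ell_\bn\ge k\}$, which has $M_k\le H/k+D+1$ elements. Its coefficients are at most $4^k\eps$ in modulus. Apply Theorem~\ref{thm:poly} to $f_k/(4^k\eps)$ with $n_k=2k+\lceil\log(2k/\delta)\rceil\le C_\delta k$. This approximates $f_k$ with error $\delta\eps/(2k)$, and
\[
(M_kn_k)^{1/3}+n_k+D\le C_\delta\big((H+Dn)^{1/3}+n+D\big)\le C'_\delta\Theta .
\]
Run these programs one after another on separate registers, and add their outputs. There are at most $1+\log n$ of them, and their errors sum to at most $\delta\eps$. Lemma~\ref{lem:cnn} gives \eqref{eq:upper}.
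\end{proof}

For the lower bound we use Warren's theorem \cite{Warren}, in the form that follows from \cite[Corollary 2.1]{GJ}: $N$ polynomials of degree at most $k$ in $W$ real variables realize at most $(CkN)^W$ sign vectors in $\{-1,0,1\}^N$. We apply it layer by layer, as in \cite{BMM,BHLM}. The standard passage from pseudo-dimension to covering numbers would lose a factor $n$, so we count rounded output vectors directly.

\begin{proof}[Proof of Theorem \ref{thm:main}, lower bound]
Let $L=L((1-\delta)\eps)$. We only use targets that depend on $x_1,\ldots,x_D$. Given an approximant, fix its other variables at a point where the squared error is at most its average. In layer $\ell$, all neurons after the first $D+\ell s$ become constant, and constants can be absorbed into the biases and the output. So we may work on $[0,1]^D$, with approximants in $\mathcal H_L^{s,D}+\mathbb R$.

\emph{Step 1: $D\le sL+1$.} Each neuron depends on at most $sL+1$ consecutive inputs. If $D>sL+1$, then none depends on both $x_1$ and $x_D$. Every approximant is then orthogonal to $\psi_\bn$ for $\bn=\bm e_1+\bm e_D$. The error for the target $a_\bn\psi_\bn$ is at least $a_\bn>\eps$, a contradiction.

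\emph{Step 2: $n\le C_sL$.} We count affine pieces, as in \cite{SS}. On any line, a neuron of layer $\ell$ has at most $(2s+2)^\ell$ pieces, by induction. An approximant therefore has at most $N=(D+sL)(2s+2)^L$ pieces.

The maximum defining $n$ is attained at a minimal element $\bn$ of $\Lambda_\eps^*$. This is some $\bm e_j$ in the trigonometric case, and some $2\bm e_j$ or $\bm e_i+\bm e_j$ in the Legendre case. In each case there are parallel segments of length at least $c$, filling a set of measure at least $c$, along which the second derivative of $\psi_\bn$ has modulus at least $c$. For $\bm e_j$ and $2\bm e_j$, use the direction $\bm e_j$ in $\{1/8\le x_j\le3/8\}$. For $\bm e_i+\bm e_j$, use that direction in $\{|x_i-x_j|\le1/2\}$.

On a piece of length $t$ of such a segment, the squared distance of $\psi_\bn$ from the affine functions is at least $ct^5$. By convexity and Fubini's theorem, the error for $a_\bn\psi_\bn$ is at least $ca_\bn N^{-2}$. Hence $2^n\le CN^2$, and Step 1 gives the claim.

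\emph{Step 3: there are many rounded output vectors.} Let $X=\operatorname{span}\{\psi_\bn:\bn\in\Lambda_\eps^*\}$ and $\mathcal E=\mathcal K\cap X$. By compactness, we can choose approximants $g_f$ from a finite set, measurably in $f\in\mathcal E$, with $\|f-g_f\|\le(1-3\delta/4)\eps$.

Put $M=|\Lambda_\eps|\le H+D+1$ and $J=\lceil128M^4/\delta^3\rceil$. Draw independent uniform points $\bm x_1,\ldots,\bm x_J$, and write $\|u\|_J^2=J^{-1}\sum_iu(\bm x_i)^2$. Both systems satisfy $\|\psi_k\|_\infty\le k+1$, so $\|\psi_\bn\|_\infty\le M$ on $\Lambda_\eps$ by \eqref{eq:box}. The expected squared Frobenius distance between the empirical Gram matrix of the basis of $X$ and the identity is thus at most $M^4/J$. With probability at least $1-\delta/8$ this distance is at most $\delta/4$, and then
\begin{equation}\label{eq:gram}
(1-\delta/4)\|u\|\le\|u\|_J\le2\|u\|\qquad(u\in X).
\end{equation}
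For each $f$, Markov's inequality shows that
\begin{equation}\label{eq:emp}
\|f-g_f\|_J\le(1-\delta/2)\eps
\end{equation}
with probability at least $\delta/4$. By Fubini's theorem we can fix the points so that \eqref{eq:gram} holds, and \eqref{eq:emp} holds on a set $\mathcal E'\subset\mathcal E$ of relative volume at least $\delta/8$.

For $f\in\mathcal E'$, round each $g_f(\bm x_i)$ down to a multiple of $\delta\eps/8$. Let $\mathcal N$ be the number of distinct vectors obtained. All $f$ that give the same vector lie within $(1-3\delta/8)\eps$ of it in the norm $\|\cdot\|_J$. Project this vector orthogonally onto the sample vectors of $X$ and use \eqref{eq:gram}. It follows that these $f$ lie in an $L_2$ ball of $X$ of radius $(1-\delta/8)\eps$. Comparing volumes, we get
\begin{equation}\label{eq:many}
\mathcal N\ge\frac\delta8\prod_{\bn\in\Lambda_\eps^*}\frac{a_\bn}{(1-\delta/8)\eps}\ge\frac\delta8\,2^{\delta H/8}.
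\end{equation}

\emph{Step 4: there are few rounded output vectors.} By Step 1, the networks have width at most $C_sL$ and $W\le C_sL^2$ parameters. Fix the signs of all preactivations in the first $\ell-1$ layers at all $J$ points. The preactivations of layer $\ell$ at these points are then fixed polynomials of degree at most $\ell$ in the parameters. By Warren's theorem and induction, there are at most $(C_sJL^2)^{WL}$ sign patterns for the whole network.

For each pattern, the $J$ outputs are fixed polynomials of degree at most $L+1$. By \eqref{eq:gram} and \eqref{eq:emp}, $|g_f(\bm x_i)|\le\sqrt J\,2^{n+1}\eps$ for $f\in\mathcal E'$. Each rounded output is therefore determined by comparisons with at most $C_\delta\sqrt J\,2^n$ fixed thresholds. Warren's theorem gives
\[
\mathcal N\le(C_sJL^2)^{WL}\,(C_\delta LJ^22^n)^W .
\]
Together with \eqref{eq:many} and Steps 1 and 2, this yields $H\le C_{s,\delta}L^3\log(2LH)$. If $L\ge\Theta$, there is nothing to prove. Otherwise $\log(2LH)\le C\log\Theta$, so $H^{1/3}\le C_{s,\delta}L(\log\Theta)^{1/3}$. Adding the bounds for $D$ and $n$ proves \eqref{eq:lower}.
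\end{proof}

In the remaining proofs, Theorem~\ref{thm:main} is applied at the levels $\eps'=\eps/(1\pm\delta)$. Constants may depend on the quantities that are fixed in the statements.

\begin{proof}[Proof of Corollary \ref{cor:dim}]
(a) By Parseval's identity, $a_\bn=\prod_j\big(1+\sum_{i=1}^m(2\pi\lceil\nu_j/2\rceil)^{2i}\big)^{-1/2}$. Choose $\delta$ so that both levels $\eps'$ lie in $(\vartheta^{k+1},\vartheta^k)$. Then $\Lambda_{\eps'}$ contains every $0$--$1$ vector with at most $k$ ones. Each of its elements has at most $k$ nonzero entries, and these are bounded independently of $d$. Hence $H_{\eps'}\asymp d^k$, $n_{\eps'}\asymp1$ and $D_{\eps'}=d$.

(b) Let $\gamma=0$, and choose $\delta$ so that $\eps'<1$. Then $\Lambda_{\eps'}\supset\{0,1,2\}^d$. In any element of $\Lambda_{\eps'}$, the entries larger than $2$ are bounded in number and size independently of $d$. Hence $3^d-1\le H_{\eps'}\le3^dd^{O(1)}$, which proves the first claim.

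Let $\gamma>0$. For $q>1/\min\{m,\gamma\}$ we have
\[
\sum_\bn a_\bn^q\le\prod_{j\ge1}\big(1+2\zeta(mq)j^{-\gamma q}\big)<\infty ,
\]
so $H_{\eps'}\le C_q\eps^{-q}$ for all $d$. The indices on the first axis give $H_{\eps'}\ge c\eps^{-1/m}$. Moreover, $n_{\eps'}\asymp\log(1/\eps)$ and $D_{\eps'}\asymp\min\{d,\eps^{-1/\gamma}\}$. Since $a_{\bm e_1}=1$, both bounds of the theorem apply.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:analytic}]
Here $n$ is the integer in the statement, $\eps=2^{-n}$ and $\delta=1/2$.

(a) Use the Legendre system with $\omega(\bn)=|\bn|_1$ and $\Phi=\mathbf 1_{[0,k]}$. Then $n_{\eps'}\asymp n$, $D_{\eps'}=d$ and $H_{\eps'}\asymp n\binom{d+k}k$, with absolute constants. The hypothesis of \eqref{eq:lower} holds because $k\ge2$.

(b) By Cauchy's estimate, the Chebyshev coefficients of $f\in\mathcal A_\rho$ are at most $2^d\rho^{-|\bn|_1}$ in modulus. So $f$ is uniformly within $2^{-n-1}$ of a polynomial of total degree at most $C_{d,\rho}n$. The Legendre coefficients of this polynomial are at most $2$ in modulus. The $L_\infty$ part of Theorem~\ref{thm:poly}, with $M\le C_{d,\rho}n^d$, gives the upper bound.

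For the lower bound, choose $A\ge1$ such that the trigonometric system satisfies $|\psi_k|\le A^k$ on the Bernstein ellipse. The Korobov ball with $a_\bn=2^{-d}(2A)^{-|\bn|_1}$ is contained in $\mathcal A_\rho$. For large $n$ it satisfies the hypothesis of \eqref{eq:lower}, with $H_{\eps'}\asymp n^{d+1}$ and $n_{\eps'}\asymp n$. Since the uniform norm dominates the $L_2$ norm, the proof is finished.
\end{proof}

\section{Concluding Remarks}\label{sec:end}
A CNN must store the target, resolve the required digits and connect the interacting variables. For Korobov balls, Theorem~\ref{thm:main} shows that, up to logarithms, these are the only demands on its depth. This is a statement about expressivity. The networks use parameters of very high precision, and we make no claim that training finds them.

Several questions remain. We have not tried to minimize the power of the logarithm in \eqref{eq:upper}. In the uniform norm, Theorem~\ref{thm:poly} loses a factor $D^3$, and we do not know whether some power of $D$ is necessary. Finally, the bounds that are uniform in the dimension concern the Hilbert balls of Definition~\ref{def:K}. We have not proved such bounds for $p\ne2$, or for the balls with zero boundary values used in \cite{LZ}.

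\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem:basis}}
Let $T_k$ be the Chebyshev polynomials. For $k<2^h$, let $\phi_k$ be the product of the $g_q$ for which $2^q$ occurs in the binary expansion of $k$. In the Legendre case, \eqref{eq:rec} gives $T_{2^q}(2t-1)=2g_q(t)-1$. We use the identity
\[
T_{2^q+r}=2T_{2^q}T_r-T_{2^q-r}\qquad(0<r<2^q).
\]
By induction on $q$, each $T_k(2t-1)$ with $k<2^q$ is a combination of $\phi_0,\ldots,\phi_k$ whose coefficients have $\ell_1$ norm at most $7^q$. The Chebyshev coefficients of $\psi_k$ are bounded by $2\|\psi_k\|_\infty\le2(k+1)$.

In the trigonometric case, the same argument expresses $\cos2\pi kt=T_k(\cos2\pi t)$ through $\phi_0,\phi_2,\ldots,\phi_{2k}$. The formula
\[
\sin2\pi kt=(2g_0(t)-1)\sum_{i=0}^{k-1}\cos2\pi(k-1-2i)t
\]
then expresses the sine through $\phi_0,\ldots,\phi_{2k-1}$.

In both cases, $\psi_k$ with $k<2^h$ is thus a combination of $\phi_0,\ldots,\phi_k$ with $\ell_1$ norm at most $C^h$, and $\psi_0=\phi_0$. Multiply these expansions over the at most $h$ nonzero entries of $\bn$, and sum over the $M\le2^h$ elements of $\Lambda$. Only indices in $\Lambda$ occur, because $\Lambda$ is downward closed.\qed

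\subsection*{Proof of Lemma \ref{lem:arith}}
(a) Let $G$ bound the register $r$ in all lanes and for all inputs. For $\beta\in\{0,1\}$ we have $\beta r=\sigma(r+G(2\beta-1))-G\beta$.

(b) The function $\chi(t)=\sigma(1+t/\eta)-\sigma(t/\eta)$ equals $1$ for $t\ge0$ and $0$ for $t\le-\eta$. For $i=k-1,\ldots,0$, set $\beta_i=\chi(y-2^i)$ and $y\leftarrow y-2^i\beta_i$. The fractional part of $y$ never changes, so $\chi$ is never evaluated in $(-\eta,0)$.

(c) Extract the digits $\beta_i$ of $u$, and accumulate $\sum_i2^i(\beta_ir)$ by gating.

(d) With $\eta=1$, set $u\leftarrow u-2^i\chi(u-2^iv)\,v$ for $i=k-1,\ldots,0$, again by gating.\qed

\end{document}
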